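# Escape to infinity in penalty variable sample size methods for equality constraints in expectation

Claude

*Autonomous unpublished manuscript*

**Abstract** The penalty variable sample size method of Krklec Jerinkić and Rožnjik has an almost sure convergence guarantee when its iterates are bounded. We show that boundedness cannot be omitted, even if the expected constraints are linear and of full rank. Our example has $m$ constraints, with Gaussian noise whose amplitude is quadratic in the decision variable. The objective is any $C^1$ function that is bounded from below and has a bounded gradient. For $m\ge3$, the adaptive method with its sample variance error measure and any admissible directions diverges with positive probability from every sufficiently infeasible starting point. For cumulative sample sizes $M_0<M_1<\dots$ fixed in advance, we obtain an exact criterion on the same example. Such divergence occurs if $\sum_\ell(1-M_{\ell-1}/M_\ell)^{m/2}<\infty$. Otherwise, almost surely, the constraint violation stays bounded, and it tends to zero if the penalty parameter tends to infinity.

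**Keywords** stochastic optimization · equality constraints · variable sample size · quadratic penalty method · spurious roots · transience

## 1 Introduction

The subject of this paper is the problem

$$\min_x f(x)\quad\text{subject to}\quad h(x):=E[H(x,\xi)]=0. \tag{1}$$

Let $n\ge m\ge1$ and write $x=(u,v)\in\mathbb R^m\times\mathbb R^{n-m}$. Throughout, the constraints are

$$H(x,\xi)=u-\|u\|^2\xi,\qquad \xi\sim\mathcal N(0,I_m), \tag{2}$$

and the objective satisfies the following condition.

**Assumption 1** *The function $f\in C^1(\mathbb R^n)$ is bounded from below, and there is $G\ge1$ such that $\|\nabla f(x)\|\le G$ for all $x$.*

Since $h(x)=u$, the linear independence constraint qualification (LICQ) holds everywhere, and $\|h\|^2$ has no infeasible stationary points. The Karush-Kuhn-Tucker (KKT) conditions are $u=0$ and $\nabla_vf(x)=0$. For $f(x)=\sqrt{1+\|x\|^2}$, the objective is strictly convex and coercive, and the only KKT point is the origin.

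Variable sample size (VSS) methods replace the expectation by a sample average whose size changes during the run. A penalty method of this kind was developed for finite samples in [8]. Krklec Jerinkić and Rožnjik [9] extended it to unbounded cumulative samples. Their Theorem 3 says that, if the iterates are bounded, then almost surely some accumulation point is stationary for $\|h\|^2$, and is a KKT point under LICQ. Recent analyses of other methods retain conditions of a similar nature. Curtis, Guo and Robinson [4] assume that the iterates stay in a set where the problem functions and their derivatives are bounded, and Bollapragada and Kumar [3] assume such bounds on the whole domain.

Problem (1)-(2) satisfies the smoothness and domination assumptions of [9], and one might expect boundedness to be automatic for it. We prove that this depends on the sample size rule.

- For sample sizes fixed in advance, one series decides whether the constraint violation can tend to infinity (Theorem 1). The criterion holds for every increasing sequence of sizes, however many iterations are spent on each.
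- For $m\ge3$, the adaptive rule of [9], with the error measure used there, produces no accumulation point with positive probability from every sufficiently infeasible starting point (Theorem 2).

The geometric heuristic that serves as the competitor in [9] is on the safe side of the criterion for every $m$.

Several related phenomena are known. Lew, Bonalli and Pavone [10] show that sampled equality constraints can be infeasible, whereas ours are always satisfied by the true solution. Extraneous roots of estimating equations, including roots that move to infinity, are familiar in statistics [14,15]. Stochastic approximation can diverge by overshooting when the mean field grows superlinearly [2]. In our example the mean field is linear and every step passes a line search. The question here is whether an iterative method can follow an extraneous root forever while the sample grows. We are not aware of an earlier criterion for this, or of a divergence example for the method of [9].

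Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, let $\mathcal F_N=\sigma(\xi_1,\dots,\xi_N)$, and put

$$S_N=\sum_{i=1}^N\xi_i,\qquad a_N=\frac{S_N}N,\qquad b_N=\frac{a_N}{\|a_N\|^2},\qquad r_N=\|b_N\|.$$

Almost surely, all $a_N$ are nonzero and $r_N\to\infty$. The sampled constraint is $h_N(x)=u-\|u\|^2a_N$. Expanding the squares gives

$$\theta_N(x):=\|h_N(x)\|^2=\frac{\|u\|^2\,\|u-b_N\|^2}{r_N^2},\qquad \|b_N-b_{N'}\|=r_Nr_{N'}\|a_N-a_{N'}\|. \tag{3}$$

Thus $h_N$ has the true root $u=0$ and the *spurious root* $u=b_N$. A descent method can follow $b_N$ as long as its relative changes are small. Large relative changes occur when the sample grows quickly, or when the random walk $S_N$ comes close to the origin.

As in [9], the penalty function is $\phi_N(x;\mu)=f(x)+\mu\theta_N(x)$, and $g_k=\nabla_x\phi_{N_k}(x_k;\mu_k)$. A direction $d_k$ is *admissible* if

$$g_k^Td_k\le-\lambda_{min}\|g_k\|^2,\qquad \|d_k\|\le\lambda_{max}\|g_k\|, \tag{4}$$

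where $0<\lambda_{min}\le\lambda_{max}$ are fixed. Given $\beta,\eta\in(0,1)$, a *line search step* is $x_{k+1}=x_k+\alpha_kd_k$, where $d_k$ is admissible and $\alpha_k$ is the largest of $1,\beta,\beta^2,\dots$ satisfying

$$\phi_{N_k}(x_k+\alpha_kd_k;\mu_k)\le\phi_{N_k}(x_k;\mu_k)+\eta\alpha_kg_k^Td_k. \tag{5}$$

We write $dm_k=-\alpha_kg_k^Td_k$.

Section 2 states the algorithms and Section 3 contains the proofs. Section 4 applies the results to standard sample size schemes, and Section 5 lists what remains open.

## 2 The Algorithms

We first recall the adaptive method [9, Algorithms 1 and 2]. The branches that are never entered on the runs we construct are only indicated.

**Algorithm 1**

**Step 0** Choose $N_0\ge2$, $x_0$, $\mu_0>0$ and $\rho>1$. Set $k=0$.

**Step 1** If $g_k=0$ and $h_{N_k}(x_k)=0$, enlarge the sample by one, keep the iterate and the penalty parameter, and go to Step 5.

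**Step 2** Compute $x_{k+1}$ and $dm_k$ by a line search step.

**Step 3** If $dm_k<e(x_k;N_k)$, let $N_{k+1}$ be the smallest $N>N_k$ that violates at least one of

$$dm_k<\frac{N_k}N\,e(x_k;N),\qquad \|h_N(x_k)\|<\frac{N_k}{N(N-N_k)}\,e(x_k;N). \tag{6}$$

Otherwise keep or reduce the sample size, subject to the lower bound maintained in [9].

**Step 4** Put $\mu_{k+1}=\rho\mu_k$ if $dm_k\le\alpha_k/\mu_k^2$, and $\mu_{k+1}=\mu_k$ otherwise.

**Step 5** Increase $k$ by one and return to Step 1.

The iterates at which the penalty parameter increases are denoted by $z_1,z_2,\dots$. By (4), an increase at iteration $k$ implies

$$\|g_k\|\le\lambda_{min}^{-1/2}\mu_k^{-1}. \tag{7}$$

The error measure implemented in [9] is $1.96\,\hat\sigma_N(x)/\sqrt N$, where $\hat\sigma_N^2(x)$ is the sample variance of $H(x,\xi)$. It is noted there that adding $1/N$ makes this measure satisfy the hypotheses of the convergence theorem. We cover both versions.

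**Assumption 2** *In Algorithm 1, each $d_k$ is a measurable function of the samples read so far. For a fixed $\tau\in\{0,1\}$,*

$$e(x;N)=1.96\,\|u\|^2\sqrt{\frac{Q_N}{N(N-1)}}+\frac\tau N,\qquad Q_N:=\sum_{i=1}^N\|\xi_i-a_N\|^2.$$

The second algorithm uses prescribed sample sizes, which we call levels.

**Algorithm 2**

**Step 0** Choose deterministic integers $1\le M_0<M_1<\dots$, a point $x_0$ and $\mu_0>0$.

**Step 1** For $\ell=0,1,\dots$, take a finite, positive number of line search steps with $N_k=M_\ell$ and arbitrary $\mu_k\ge\mu_0$, starting from the current iterate.

The directions, the penalty parameters and the number of steps on each level may depend on the sample in any way. One step per level gives a predetermined VSS scheme. Many steps per level give a warm started sequence of sampled problems, in the manner of [12,13]. The relevant quantity is the proportion of new samples,

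$$\delta_\ell:=1-M_{\ell-1}/M_\ell,\qquad \ell\ge1.$$

Since $\prod_{i\le\ell}(1-\delta_i)=M_0/M_\ell\to0$, we always have $\sum_\ell\delta_\ell=\infty$.

## 3 Convergence analysis

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $m,G,\mu_0,\rho,\beta,\eta,\lambda_{min},\lambda_{max}$. We often use the following bound, which follows by considering each coordinate separately. If $Y\sim\mathcal N(y,\sigma^2I_m)$ and $A$ has diameter at most $t$, then

$$P(Y\in A)\le\min\{1,t/\sigma\}^m. \tag{8}$$

The first lemma is deterministic. It is a capture property of the kind known for Armijo methods [1], with constants that are uniform in the penalty parameter and in the position of the spurious root.

**Lemma 1** *Let Assumption 1 hold. There are $q\in(0,1)$, $c_0\in(0,1/4]$ and $C_0>0$ with the following properties. Consider any line search step $x\mapsto x^+$ on $\phi_N(\cdot;\mu)$ with $\mu\ge\mu_0$, and write $b=b_N$, $r=r_N$.*

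*a) If $\zeta\in\{0,b\}$ and $D=\|u-\zeta\|$ satisfies $D+1\le c_0r$, then*

$$\|u^+-\zeta\|\le qD+C_0\mu^{-1/2},\qquad dm\le C_0(\mu D^2+1).$$

*b) For every $x$ we have $\|u^+\|\le q\|u\|+C_0(r+1)$.*

*Proof* Regard $\theta_N$ as a function of $u$, and let $\theta,\theta^+$ be its values at $u,u^+$. Put

$$s=x^+-x,\quad \Gamma=\|\nabla\theta_N(u)\|,\quad \omega=1+\frac{\|u\|}r,\quad \nu=\frac{\lambda_{min}}{\lambda_{max}},\quad K=\frac8{\nu\eta(1-\eta)}.$$

From $\nabla\theta_N(u)=2r^{-2}\big(\|u-b\|^2u+\|u\|^2(u-b)\big)$ we obtain

$$\Gamma=\frac{2\sqrt\theta\,\|2u-b\|}r\le4\omega^3r,\qquad \|\nabla^2\theta_N(u)\|\le12\omega^2. \tag{9}$$

Condition (4) gives $-g^Td\ge\nu\|g\|\|d\|$ and $\|d\|\ge\lambda_{min}\|g\|$. Hence (5) implies

$$\mu\theta^+\le\mu\theta+(G-\eta\nu\|g\|)\|s\|.$$

*Case I: $\mu\Gamma<KG$.* Here $\|g\|\le(K+1)G$, so

$$\|s\|\le C,\qquad dm\le C,\qquad \theta^+\le\theta+C/\mu. \tag{10}$$

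*Case II: $\mu\Gamma\ge KG$.* Here $\mu\Gamma/2\le\|g\|\le2\mu\Gamma$, and therefore

$$\theta^+\le\theta-\tfrac14\eta\nu\Gamma\|s\|,\qquad \|s\|\le C\theta/\Gamma,\qquad dm\le C\mu\theta. \tag{11}$$

We claim that $\|s\|\ge c\Gamma/\omega^2$ in this case. If $\alpha=1$, then $\|s\|\ge\lambda_{min}\mu_0\Gamma/2$, which suffices. Otherwise the trial step $s'=s/\beta$ was rejected. If $\|s'\|>\omega r$, the claim follows from (9). If $\|s'\|\le\omega r$, the Hessian of $\theta_N$ has norm at most $48\omega^2$ along the trial step, so the rejection gives

$$(1-\eta)\nu\|g\|\|s'\|<2G\|s'\|+24\mu\omega^2\|s'\|^2.$$

Since $2G\le(1-\eta)\nu\mu\Gamma/4$, the claim follows again.

If $\|u-b/2\|\ge r/4$, then $\omega r\le4\|2u-b\|$, so $\Gamma^2/\omega^2\ge\theta/4$. The claim and (11) now give a constant $q_0\in(0,1)$ such that

$$\sqrt{\theta^+}\le q_0\sqrt\theta\quad\text{in Case II, whenever }\|u-b/2\|\ge r/4. \tag{12}$$

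Under the hypothesis of a), we have $\|u-b/2\|\ge r/4$, $\Gamma\ge\sqrt\theta$ and $\sqrt\theta\le(1+c_0)D$. In Case I this also gives $\sqrt\theta\le KG/\mu$. By (10)-(12), in both cases,

$$\|s\|\le C(D+1),\qquad dm\le C(\mu D^2+1),\qquad \sqrt{\theta^+}\le q_0(1+c_0)D+C\mu^{-1/2},$$

with $C$ independent of $c_0$. The first bound yields $\|u^+-\zeta\|\le Cc_0r$, so (3) gives $\sqrt{\theta^+}\ge(1-Cc_0)\|u^+-\zeta\|$. Choosing $c_0$ with $q_0(1+c_0)<1-Cc_0$ proves a).

For b), note that (3) implies, at every point,

$$\|u\|-r\le(r^2\theta_N(u))^{1/4}\le\|u\|+r.$$

If $\|u\|\ge2r+KG/\mu_0$, then $\Gamma\ge\|u\|$. Thus (12) applies and $\|u^+\|\le\sqrt{q_0}\|u\|+2r$. For smaller $\|u\|$, either $\|s\|\le C$ or $\theta^+\le\theta$, so $\|u^+\|\le\|u\|+2r+C\le C(r+1)$. We take $q$ to be the larger of the two contraction factors. □

By Lemma 1, the iterate is never much farther from the true root than a discounted sum of the previous radii $r_N$. If the spurious root suddenly moves far beyond this distance and does not return too quickly, the true root captures the iterate. The next lemma gives a condition under which this must happen. It uses a weighted form of the second moment method of Kochen and Stone [7].

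Put $R_\ell=r_{M_\ell}$ and $Z_\ell=\sqrt{M_\ell}\,a_{M_\ell}$. Each $Z_\ell$ is standard normal, and

$$R_\ell=\frac{\sqrt{M_\ell}}{\|Z_\ell\|},\qquad Z_\ell=\sqrt{1-\delta_\ell}\,Z_{\ell-1}+\sqrt{\delta_\ell}\,W_\ell, \tag{13}$$

where $Z_0,W_1,W_2,\dots$ are independent standard normal vectors. For $i\le\ell$, the law of $Z_i$ given $Z_\ell$ is normal with covariance $(1-M_i/M_\ell)I_m$.

**Lemma 2** *Let $q\in(0,1)$ and $\sum_\ell\delta_\ell^{m/2}=\infty$. Then, almost surely,*

$$\liminf_{\ell\to\infty}\vartheta_\ell=0,\qquad\text{where}\quad\vartheta_\ell:=\frac{\sum_{i<\ell}q^{-i}R_i}{\inf_{i\ge\ell}q^{-i}R_i}.$$

*Proof* In this proof, constants may also depend on $q$, on the levels and on the number $\varepsilon$ introduced below.

*Choice of weights.* Let

$$\mathcal D=\{\ell\ge1:\ q^j\delta_{\ell+j}\le\delta_\ell\ \text{ for all } j\ge0\}.$$

For $i\ge1$, let $\ell(i)$ maximize $q^\ell\delta_\ell$ over $\ell\ge i$. Then

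$$\ell(i)\in\mathcal D,\qquad \delta_i\le q^{\ell(i)-i}\delta_{\ell(i)}. \tag{14}$$

Let $T_{i\ell}$ be the sum of the $\delta_j$ with $j$ between $i$ and $\ell$, both included. We construct weights $w_\ell\ge0$, vanishing outside $\mathcal D$, such that

$$\sum_\ell w_\ell=\infty,\qquad \sum_{i,\ell\le J,\ T_{i\ell}<1}w_iw_\ell\,T_{i\ell}^{-m/2}\le C\sum_{\ell\le J}w_\ell\quad\text{for all }J. \tag{15}$$

Let $p=\max\{m,3\}/2$. If $\sum\delta_\ell^p=\infty$, take $w_\ell=\delta_\ell^p$ on $\mathcal D$. By (14), $\sum_i\delta_i^p\le(1-q^p)^{-1}\sum_\ell w_\ell$, which gives the first property. For the second, by symmetry it suffices to consider pairs with $\delta_\ell\le\delta_i$. For fixed $i$,

$$\sum_{\ell:\ \delta_\ell\le\delta_i}\delta_\ell^p\,T_{i\ell}^{-p}\le1+2\delta_i^{p-1}\int_{\delta_i}^\infty t^{-p}\,dt\le C,$$

and (15) follows.

If $\sum\delta_\ell^p<\infty$, then $m\le2$ and $\delta_\ell\to0$. Take $w_\ell=\delta_\ell/\log M_\ell$ on $\mathcal D$. Since $\log M_i-\log M_{i-1}\sim\delta_i$, comparison with $\int dt/t$ shows that $\sum_i\delta_i/\log M_i=\infty$. Also $\log M_{\ell(i)}\le C(1+\ell(i)-i)\log M_i$, so (14) gives $\sum w_\ell=\infty$. Finally, $\delta_i\ge1/M_i$ implies

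$$\sum_{\ell\ge i,\ T_{i\ell}<1}\frac{w_\ell}{T_{i\ell}}\le\frac{1+\log(1/\delta_i)}{\log M_i}\le C,$$

which proves (15) in this case as well.

*Events that make $\vartheta_\ell$ small.* Fix $\varepsilon\in(0,1)$ and put $\kappa=(1-\sqrt q)/4$. For $\ell\in\mathcal D$, let $B_\ell$ be the intersection of the three events

$$A_\ell=\{\|Z_\ell\|\le\varepsilon\sqrt{\delta_\ell}\},\quad \{\|Z_{\ell-j}\|\ge\kappa q^{j/2}\sqrt{\delta_\ell},\ 1\le j\le\ell\},\quad \Big\{\sum_{j\ge1}q^{j/2}\|W_{\ell+j}\|\le\varepsilon\Big\}.$$

We have $P(A_\ell)\ge c\delta_\ell^{m/2}$. Given $Z_\ell$, each $Z_{\ell-j}$ has coordinate variance at least $\delta_\ell$. By (8), the second event fails with conditional probability at most $2\kappa\sum_{j\ge1}q^{j/2}\le1/2$. The third event is independent of the other two, and its probability is positive and independent of $\ell$. Hence $P(B_\ell)\ge cP(A_\ell)$.

On $B_\ell$, (13) and the definition of $\mathcal D$ give, for all $j\ge0$,

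$$q^j\|Z_{\ell+j}\|\le\|Z_\ell\|+\sum_{i=1}^jq^i\sqrt{\delta_{\ell+i}}\,\|W_{\ell+i}\|\le2\varepsilon\sqrt{\delta_\ell}.$$

With $V=q^{-\ell}\sqrt{M_\ell/\delta_\ell}$, the denominator of $\vartheta_\ell$ is therefore at least $V/(2\varepsilon)$. The numerator is at most $V\kappa^{-1}\sum_{j\ge1}q^{j/2}\le V/(4\kappa^2)$. Thus $\vartheta_\ell\le\varepsilon/(2\kappa^2)$ on $B_\ell$.

*Second moment.* For $i\le\ell$,

$$\delta_i+(1-M_i/M_\ell)\ge1-M_{i-1}/M_\ell\ge1-\exp(-T_{i\ell})\ge\tfrac12\min\{T_{i\ell},1\}.$$

By (8), it follows that $P(A_i\mid Z_\ell)\le C\delta_i^{m/2}\min\{T_{i\ell},1\}^{-m/2}$. Consequently, for $i,\ell\in\mathcal D$,

$$P(B_i\cap B_\ell)\le CP(B_i)P(B_\ell)\min\{T_{i\ell},1\}^{-m/2}.$$

Let $X_J=\sum_{\ell\in\mathcal D,\,\ell\le J}w_\ell\mathbf 1_{B_\ell}/P(B_\ell)$. By (15), $EX_J\to\infty$ and $EX_J^2\le C(EX_J)^2$ for large $J$. The Paley-Zygmund inequality [6] gives $P(X_J\ge EX_J/2)\ge c$. So infinitely many $B_\ell$ occur with positive probability, and then $\liminf\vartheta_\ell\le\varepsilon/(2\kappa^2)$.

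A finite permutation of the sample changes only finitely many $R_i$, and the denominator of $\vartheta_\ell$ tends to infinity. Such a permutation therefore preserves $\liminf\vartheta_\ell$, which is almost surely constant by the Hewitt-Savage zero-one law [6]. Since $\varepsilon$ is arbitrary, the constant is zero. □

We can now classify all prescribed sequences of levels.

**Theorem 1** *Let Assumption 1 hold and apply Algorithm 2 to (1)-(2).*

*a) Suppose that $\sum_\ell\delta_\ell^{m/2}<\infty$. There is $\bar R$ such that, for every $x_0$ with $\|u_0\|>\bar R$, we have $\|h(x_k)\|\to\infty$ on an event of positive probability.*

*b) Suppose that $\sum_\ell\delta_\ell^{m/2}=\infty$. Almost surely, for every $x_0$, the sequence $\{h(x_k)\}$ is bounded, and it tends to zero if $\mu_k\to\infty$.*

*c) In case b), suppose also that $\nabla f$ is Lipschitz continuous and that $\mu_k$ follows Step 4 of Algorithm 1. Then, almost surely, $\mu_k\to\infty$, $h(x_k)\to0$ and $\nabla_vf(z_t)\to0$.*

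*Proof* a) The hypothesis forces $m\ge3$. Put

$$\chi_\ell=\frac{\|a_{M_\ell}-a_{M_{\ell-1}}\|}{\|a_{M_{\ell-1}}\|},$$

so that $\|b_{M_\ell}-b_{M_{\ell-1}}\|=\chi_\ell R_\ell$ by (3). Let $c_1=c_0/2$ and $q_1=(1+q)/2$. Choose $\bar R\ge1/c_1$ and $\varepsilon>0$ such that

$$C_0\mu_0^{-1/2}\le(q_1-q)c_1\bar R,\qquad q_1c_1(1+\varepsilon)+\varepsilon\le c_1.$$

Consider the event

$$\|u_0-b_{M_0}\|<c_1R_0,\qquad R_\ell>\bar R\ \ (\ell\ge0),\qquad \chi_\ell<\varepsilon\ \ (\ell\ge1). \tag{16}$$

On this event, $\|u_k-b_{N_k}\|\le c_1r_{N_k}$ for all $k$. Indeed, if this holds at $k$, Lemma 1 a) gives $\|u_{k+1}-b_{N_k}\|\le q_1c_1r_{N_k}$. A subsequent change to level $\ell$ leaves a distance of at most $q_1c_1(1+\varepsilon)R_\ell+\varepsilon R_\ell\le c_1R_\ell$. Hence $\|u_k\|\ge r_{N_k}/2\to\infty$.

It remains to show that (16) has positive probability. By (13),

$$\chi_\ell\le\delta_\ell+\sqrt{\delta_\ell}\,\|W_\ell\|/\|Z_{\ell-1}\|.$$

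By independence and (8), the last term exceeds $t>0$ with probability at most $Ct^{-m}\delta_\ell^{m/2}$. The Borel-Cantelli lemma gives $\chi_\ell\to0$, and hence $\log R_\ell=o(\ell)$, almost surely. For a sufficiently large fixed $J$, the event

$$\chi_\ell<\varepsilon\ \ (\ell>J),\qquad R_\ell>\bar R\ \ (\ell\ge J),\qquad \pi+\big|\log(R_J/\|u_0\|)\big|<J\log(1+\varepsilon)$$

therefore has positive probability. It depends only on $(a_{M_\ell})_{\ell\ge J}$, and we condition on these vectors.

Identify a plane through $0$, $u_0$ and $a_{M_J}$ with $\mathbb C$. There is a geometric progression of $J$ steps from $u_0/\|u_0\|^2$ to $a_{M_J}$ whose ratio is $\exp(z)$ with $|z|<\log(1+\varepsilon)$. If $a_{M_0},\dots,a_{M_{J-1}}$ are its first $J$ terms, then (16) holds. It continues to hold in a neighborhood of these values. The conditional law of the $J$ vectors is a nondegenerate Gaussian, so this neighborhood has positive probability.

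b) Let $U_\ell$ be the norm of $u_k$ at the start of level $\ell$. Lemma 1 b) gives $U_{\ell+1}\le qU_\ell+C(R_\ell+1)$, whatever the number of steps on the level. Iterating,

$$q^{i-\ell}U_\ell\le\|u_0\|+C+C\vartheta_\ell R_i\qquad\text{for all }i\ge\ell.$$

Put $C_1=C_0\mu_0^{-1/2}/(1-q)$. By Lemma 2 and $R_i\to\infty$, almost surely there is $\ell$ such that

$$q^{i-\ell}U_\ell+C_1+1\le c_0R_i\qquad\text{for all }i\ge\ell. \tag{17}$$

We claim that $j$ iterations after the start of level $\ell$ we have $\|u\|\le q^jU_\ell+C_1$. This is clear for $j=0$. If it holds for $j$ and the current level is $i$, then $j\ge i-\ell$. By (17), Lemma 1 a) applies with $\zeta=0$ and gives the claim for $j+1$. In particular,

$$\|u_{k+1}\|\le q\|u_k\|+C_0\mu_k^{-1/2}$$

for all large $k$, which proves b).

c) We argue as in [9, Theorem 2]. Suppose that $\mu_k=\bar\mu$ for all large $k$. By b), $u_k$ and $g_k$ are bounded, so all trial points lie in a set of the form $\{\|u\|\le\text{const}\}$. There the gradients of $\phi_{N_k}(\cdot;\bar\mu)$ have a common Lipschitz constant, and $\theta_{N_k}\to\|u\|^2$ uniformly.

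The Lipschitz bound and (4) give $\alpha_k\ge\bar\alpha>0$, so $dm_k>\bar\alpha/\bar\mu^2$ for large $k$. By (5) and uniform convergence, $f+\bar\mu\|u\|^2$ then decreases by a fixed amount at every late iteration. This contradicts Assumption 1, so $\mu_k\to\infty$. The $v$-block of $g_k$ is $\nabla_vf(x_k)$, and the remaining assertions follow from b) and (7). □

*Remark 1* Part a) also holds, for any objective, if each step instead solves the linearized sampled constraints, as a full SQP step does. The $u$-Jacobian $I-2a_Nu^T$ is orthogonal at $u=b_N$. For $D=\|u-b_N\|\le r_N/8$ we therefore get

$$\|u^+-b_N\|=D^2\|(I-2a_Nu^T)^{-1}a_N\|\le2D^2/r_N\le D/4.$$

The proof of a) uses no other property of the step.

We turn to Algorithm 1. Theorem 1 does not apply to it, because its sample sizes are random and may decrease. We will show that, near the spurious root, the second test in (6) stops the sampling before the root has moved far. We also need to bound the penalty parameter, since a large value would increase $dm_k$ and trigger a reduction of the sample.

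From now on $L=L(N):=N^{1/1000}$. We call an iteration $k_0$ *$M$-regular* if $N_{k_0}=M$, no sample beyond $\xi_M$ has been read at its start, and

$$\frac{\sqrt M}{\log M}\le r_M\le\sqrt M\log M,\qquad \frac M{\log M}\le Q_M\le M\log M, \tag{18}$$

$$0<\|u_{k_0}-b_M\|\le M^{1/6},\qquad \mu_{k_0}\le M^{1/7}. \tag{19}$$

In the next two lemmas, $o(1)$ refers to $M\to\infty$ and is uniform over the histories considered. The lower bound for $\|S_N\|$ below is a crude form of the escape estimate of Dvoretzky and Erdős [5].

**Lemma 3** *Let $m\ge3$. Given $\mathcal F_M$, on the event (18), the following hold with probability $1-o(1)$ simultaneously for all $N\ge M$:*

$$r_N\ \text{ and }\ r_N^2\sqrt{Q_N}/N\ \text{ belong to }\ [\sqrt N/L,\ L\sqrt N], \tag{20}$$

$$\|b_{N+j}-b_N\|\le L\sqrt j\qquad(1\le j\le\sqrt N), \tag{21}$$

$$\max_{1\le j\le N^{1/3}}\|b_{N+j}-b_N\|\ge N^{1/6}/L. \tag{22}$$

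*Proof* Let $\Lambda=N^{1/10000}$. We first show that, with conditional probability $1-o(1)$, for all $N\ge M$:

- (i) $\sqrt N/\Lambda\le\|S_N\|\le\Lambda\sqrt N$;
- (ii) $N/\Lambda\le Q_N\le\Lambda N$;
- (iii) $\|S_{N+j}-S_N\|\le\Lambda\sqrt j$ for $1\le j\le\sqrt N$;
- (iv) $\max_{j\le N^{1/3}}\|S_{N+j}-S_N\|\ge N^{1/6}/\Lambda$.

The upper bounds follow from Gaussian tail estimates and a union bound, using (18) and

$$Q_N\le Q_M+M\|a_M\|^2+\sum_{M<i\le N}\|\xi_i\|^2.$$

For the lower bound in (ii), use $Q_N\ge Q_M$ when $N\le2M$. For larger $N$, $Q_N$ is at least the sum of squared deviations of $\xi_{M+1},\dots,\xi_N$ from their own mean. This is a chi-square variable with $m(N-M-1)$ degrees of freedom, so the bound fails with probability exponentially small in $N$.

For (iv), take $\lfloor\Lambda\rfloor$ consecutive blocks of $\lfloor N^{1/3}/\Lambda\rfloor$ samples after $\xi_N$. Independently, each block sum has norm at least the square root of the block length with probability at least $1/4$. One such block implies (iv) for large $M$. The failure probabilities $(3/4)^{\lfloor\Lambda\rfloor}$ are summable in $N$.

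For the lower bound in (i), view $S_N$ as Brownian motion at integer times. Starting from $y$, it ever hits the ball of radius $t$ about the origin with probability $\min\{1,t/\|y\|\}^{m-2}\le t/\|y\|$, see [11, Chapter 3]. By (18) for $i=0$, and by (8) for $i\ge1$,

$$E\big[\|S_{2^iM}\|^{-1}\mid\mathcal F_M\big]\le C(2^iM)^{-1/2}\log M.$$

Hence the bound fails for some $N\in[2^iM,2^{i+1}M]$ with probability at most $C(2^iM)^{-1/10000}\log M$. The sum over $i\ge0$ is $o(1)$.

Now (20) follows from (i) and (ii). By (3),

$$\|b_{N+j}-b_N\|=\frac{r_Nr_{N+j}}{N+j}\,\|S_{N+j}-S_N-ja_N\|.$$

For $j\le\sqrt N$ and large $M$, the fraction lies in $[\Lambda^{-3},\Lambda^3]$, and $j\|a_N\|\le\Lambda$. Since $L=\Lambda^{10}$, (iii) and (iv) imply (21) and (22). □

**Lemma 4** *Let $m\ge3$ and let Assumptions 1-2 hold. Given $\mathcal F_M$, on the event that iteration $k_0$ of Algorithm 1 is $M$-regular, with probability $1-o(1)$ we have*

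$$N_{k+1}>N_k\quad\text{and}\quad\|u_k-b_{N_k}\|\le L(N_k)^4N_k^{1/6}\qquad\text{for all }k\ge k_0.$$

*Proof* Throughout, $M$ is large. We first exclude the events on which the penalty parameter could become too large.

For $N\ge M$, consider the first iteration $k\ge k_0$, if any, that starts with $N_k=N$ and with no later sample read. Its existence, the point $x:=x_{k+1}$ and the parameter $\mu:=\mu_{k+1}$ are determined by $\mathcal F_N$. Let $\Xi_N$ be the event that this iteration exists, that $\mu\ge N^{1/7}$ and $\|u\|\ge\sqrt N/(2L)$, and that some integer $j\in[N^{1/3}/L^7,\sqrt N]$ satisfies

$$\|h_{N+j}(x)\|\le\|u\|/8,\qquad \|\nabla_x\phi_{N+j}(x;\mu)\|\le\lambda_{min}^{-1/2}\mu^{-1}. \tag{23}$$

Put $y=h_{N+j}(x)$. Substituting $a_{N+j}=(u-y)/\|u\|^2$ gives

$$\nabla_u\theta_{N+j}(x)=\Psi(y):=2\Big(I-\frac{2uu^T}{\|u\|^2}\Big)y+\frac{4\|y\|^2}{\|u\|^2}\,u.$$

The matrix in parentheses is orthogonal, so $\|\Psi(y)-\Psi(y')\|\ge\|y-y'\|$ whenever $\|y\|,\|y'\|\le\|u\|/8$. Thus (23) confines $y$ to a set determined by $\mathcal F_N$, of diameter at most $C\mu^{-2}\le CN^{-2/7}$.

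Given $\mathcal F_N$, the vector $y$ is normal with independent coordinates of standard deviation $\|u\|^2\sqrt j/(N+j)\ge\sqrt j/(8L^2)$. By (8) and $m\ge3$,

$$P(\Xi_N\mid\mathcal F_N)\le C\sum_{j\ge N^{1/3}/L^7}\big(L^2N^{-2/7}j^{-1/2}\big)^3\le CL^{10}N^{-43/42}.$$

These bounds are summable, since $1/100<1/42$. We may therefore work on the event that no $\Xi_N$ occurs and that (20)-(22) hold. We also discard the null event that $u\ne0$ and $h_{N+j}(x)=0$ for one of the points $x$ above and some $j\ge1$.

Let $D_k=\|u_k-b_{N_k}\|$. We prove by induction that, with $N=N_k$, no sample beyond $\xi_N$ has been read at the start of iteration $k$, and

$$0<D_k\le L^4N^{1/6},\qquad \mu_{k+1}\le\rho N^{1/7}. \tag{24}$$

For $k=k_0$ this follows from (19). Assume it for $k$. By (20), $u_k\neq0$, so $h_N(x_k)\ne0$ and the test in Step 1 fails. Lemma 1 a) applies and gives

$$\|u_{k+1}-b_N\|\le qD_k+C,\qquad dm_k\le CL^8N^{10/21}<\sqrt N/L^2. \tag{25}$$

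For $0\le j\le\sqrt N$, (20), (21) and (24) show that $\|u_k\|/r_{N+j}\in[1/2,2]$. Hence (3), (20) and Assumption 2 yield

$$\tfrac12\|u_k-b_{N+j}\|\le\|h_{N+j}(x_k)\|\le2\|u_k-b_{N+j}\|,\qquad \frac{\sqrt N}{L^2}\le\frac N{N+j}\,e(x_k;N+j)\le L^2\sqrt N. \tag{26}$$

By (25) and (26), Step 3 increases the sample, and the first inequality in (6) holds at all sizes up to $N+\sqrt N$.

Let $J=\lceil L^4N^{1/3}\rceil$, so that $2J\le\sqrt N$. Suppose that the second inequality in (6) held at $N+j$ for all $J\le j\le2J$. By (26), all the corresponding roots $b_{N+j}$ would lie within $2N^{1/6}/L^2$ of $u_k$. This contradicts (22) at $N+J$, because $(N+J)^{1/3}\le J$. Thus $j_k:=N_{k+1}-N\le2J$, and (21) gives $\|b_{N_{k+1}}-b_N\|\le2L^3N^{1/6}$. Consequently,

$$D_{k+1}\le qL^4N^{1/6}+C+2L^3N^{1/6}\le L^4N^{1/6}.$$

Step 3 reads no sample beyond $\xi_{N_{k+1}}$, and $D_{k+1}>0$ outside the discarded null event. Since the second inequality in (6) fails at $N_{k+1}$, we also have

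$$\frac{\sqrt N}{L^2j_k}\le\|h_{N_{k+1}}(x_k)\|\le2(L^4+2L^3)N^{1/6}\le L^5N^{1/6},$$

and hence $j_k\ge N^{1/3}/L^7$.

It remains to bound $\mu_{k+2}$. If $\mu_{k+1}<N^{1/7}$, then $\mu_{k+2}\le\rho N^{1/7}$. Suppose instead that $\mu_{k+1}\ge N^{1/7}$. The estimates above give

$$\|u_{k+1}\|\ge\sqrt N/(2L),\qquad \|h_{N_{k+1}}(x_{k+1})\|\le2D_{k+1}\le\|u_{k+1}\|/8.$$

By (7), an increase of the penalty parameter at iteration $k+1$ would then imply $\Xi_N$ with $j=j_k$. So $\mu_{k+2}=\mu_{k+1}$, and (24) holds for $k+1$ in both cases. □

The main result on the adaptive method follows once we show that a regular iteration can be reached from any initial sample size.

**Theorem 2** *Let $m\ge3$, let Assumptions 1-2 hold, and apply Algorithm 1 to (1)-(2). Let $\mathcal E$ be the event that $\{N_k\}$ is strictly increasing and $\|h(x_k)\|\ge N_k^{0.49}$ for all large $k$. On $\mathcal E$ the iterates have no accumulation point.*

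*a) For every $N_0\ge2$ there is $\bar R$ such that $P(\mathcal E)>0$ for every $x_0$ with $\|u_0\|>\bar R$.*

*b) If $x_0$ is $\mathcal F_{N_0}$-measurable and $0<\|u_0-b_{N_0}\|\le N_0^{1/6}$, then $P(\mathcal E)\to1$ as $N_0\to\infty$, the other parameters being fixed.*

*Proof* The conclusion of Lemma 4, together with (20), implies $\|u_k\|\ge N_k^{0.49}$ for large $k$. In b), iteration $0$ is $N_0$-regular with probability tending to one, so b) follows.

For a), let $M=\lceil\|u_0\|^2\rceil$ be large, and allow constants to depend on $N_0$. It suffices to show that, with positive probability, $N_0<N_1<N_2$ and iteration $2$ is $M$-regular. Put $n_0=N_0$, $n_1=\lfloor M^{2/3}\rfloor$ and $n_2=M$. Consider the event on which

$$M<Q_{N_0}<2M,\qquad 1<\|b_{N_0}-u_0\|<2,$$

and, for $k=0,1$,

$$\|b_N-u_k\|<1/M\quad(n_k<N<n_{k+1}),\qquad 1<\|b_{n_{k+1}}-u_k\|<2.$$

The pair $(a_{N_0},Q_{N_0})$ has a positive density on $\mathbb R^m\times(0,\infty)$, the point $u_1$ is $\mathcal F_{N_0}$-measurable, and each later $a_N$ has an everywhere positive density given $\mathcal F_{N-1}$. So the event belongs to $\mathcal F_M$ and has positive probability. As in Lemma 4, we discard the null event that a newly computed spurious root coincides with an iterate determined earlier.

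On this event, Lemma 1 a) gives $dm_0\le C$ and $\|u_1-u_0\|\le C$. All $b_N$ with $N_0\le N\le M$ therefore lie within $C$ of $u_0$. Thus $r_N=\sqrt M+O(1)$, and (3) gives $\|a_N-a_{N-1}\|\le C/M$ for $N_0<N\le M$. The identity

$$Q_N-Q_{N-1}=N(N-1)\|a_N-a_{N-1}\|^2$$

then shows that $M\le Q_N\le CM$. For $k=0,1$ and $N_0\le N\le M$ it follows that

$$cM^{3/2}/N\le e(x_k;N)\le CM^{3/2}/N,\qquad \|h_N(x_k)\|=(1+o(1))\|u_k-b_N\|.$$

Suppose that $k\in\{0,1\}$, $N_k=n_k$ and $dm_k\le C$. For $n_k\le N\le n_{k+1}$ we have $(n_k/N)e(x_k;N)\ge cM^{1/6}$. So the sample is increased, and the first inequality in (6) holds throughout this range. The right-hand side of the second inequality is at least $cM^{-5/6}$ for $n_k<N<n_{k+1}$, and at most $CM^{-1/2}$ at $N=n_{k+1}$. Therefore $N_{k+1}=n_{k+1}$.

Applying this with $k=0$ gives $N_1=n_1$. Since $\|u_1-b_{n_1}\|\le C$ and $\mu_1\le\rho\mu_0$, Lemma 1 a) gives $dm_1\le C$ and $\|u_2-b_{n_1}\|\le C$. Applying it with $k=1$ gives $N_2=M$. Finally, $0<\|u_2-b_M\|\le C$ and $\mu_2\le\rho^2\mu_0$, so iteration $2$ is $M$-regular. □

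*Remark 2* With $\tau=1$ and any safeguard function $\gamma$ allowed in [9], all hypotheses of [9, Theorem 3] hold except boundedness of the iterates. Theorem 2 thus shows that this hypothesis cannot be removed. It covers the value $N_0=3$ used in [9], steepest descent, and all quasi-Newton directions safeguarded to satisfy (4).

## 4 Comparison of sample size schemes

The table lists the consequences of Theorem 1 for (1)-(2) under Assumption 1. The formulas for the levels need only hold for large $\ell$. Escape means the conclusion of Theorem 1 a), and in all other cases part b) applies.

| Levels $M_\ell$ | Order of $\delta_\ell$ | Escape |
|---|---|---|
| $\lceil\ell^s\rceil$, $s\ge1$ | $1/\ell$ | if and only if $m\ge3$ |
| $\lceil\exp(\ell^s)\rceil$, $0<s<1$ | $\ell^{s-1}$ | if and only if $s<1-2/m$ |
| $\lceil sM_{\ell-1}\rceil$, $s>1$ | $1$ | for no $m$ |

For $m\le2$ no prescribed sequence escapes, because $\sum\delta_\ell=\infty$. For $m\ge3$ we obtain a sharp lower bound on the growth of the sample.

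**Corollary 1** *Let $m\ge3$, let Assumption 1 hold, and let $\{\delta_\ell\}$ be eventually nonincreasing. If Algorithm 2, applied to (1)-(2), almost surely has an accumulation point from every starting point, then*

$$\limsup_{\ell\to\infty}\frac{\log\log M_\ell}{\log\ell}\ge1-\frac2m.$$

*Proof* By Theorem 1 a), $\sum\delta_\ell^{m/2}=\infty$. For each $s\in(2/m,1)$ we therefore have $\delta_\ell\ge\ell^{-s}$ infinitely often. For all large such $\ell$, monotonicity gives $\log M_\ell\ge\sum_{i\le\ell}\delta_i\ge\ell^{1-s}/2$. □

The levels $\lceil\exp(\ell^{1-2/m})\rceil$ attain this exponent and fall under Theorem 1 b).

The experiments in [9] compare the adaptive rule with the heuristic $N_{k+1}=\lceil1.1N_k\rceil$, using the same penalty update, and find the adaptive rule cheaper. On our example only the heuristic has a global guarantee.

**Corollary 2** *Let $m\ge3$ and $f(x)=\sqrt{1+\|x\|^2}$ in (1)-(2), and use admissible directions. With the heuristic, $z_t$ converges to the unique solution almost surely from every starting point. Under Assumption 2, Algorithm 1 diverges with positive probability from every sufficiently infeasible starting point.*

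*Proof* For the heuristic, $\delta_\ell\ge1/11$. By Theorem 1 c), $u\to0$ and $v/\sqrt{1+\|x\|^2}\to0$ along $\{z_t\}$, so $z_t\to0$. The second assertion is Theorem 2 a). □

## 5 Conclusions

Convexity, coercivity and linear expected constraints of full rank do not make the iterates of the penalty VSS method bounded. A sampled constraint can have a well conditioned spurious root that moves to infinity, and a cumulative sample that grows slowly allows the method to follow it. On our example, the series $\sum\delta_\ell^{m/2}$ decides exactly which prescribed sequences permit this. The adaptive rule of [9] permits it for all $m\ge3$.

The results have three limitations. Divergence of the series is necessary for a guarantee on any class containing the example, but we prove sufficiency only for the constraints (2). The behavior of Algorithm 1 for $m\le2$ is not settled. Finally, the escape probability from a deterministic starting point may be very small, so our results limit almost sure guarantees without predicting how often failure occurs in computations.
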